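\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof{\rm.}}}{\hfill$\Box$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title{{\bf Guaranteed Precision Implies Exact Normality:
Sequential Estimation of a Bounded Parameter from I.I.D.\ Observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}

We show that a bounded parameter of an arbitrary i.i.d.\ model can be
estimated with exactly normal error, by a randomized sequential plan, if and
only if it can be estimated with every prescribed precision and confidence
level. For $0<\alpha<1/2$, the sample size of such a plan can have tail
$O(n^{-\alpha})$, uniformly over the model, if and only if the minimax absolute
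risk is $O(n^{-\alpha})$. As an application, every bounded parameter with a
uniformly consistent estimator has fixed-width intervals with coverage exactly
$1-\delta$ and bounded expected sample size.

\end{abstract}

\section{Introduction}

An interval based on the normal approximation has unknown coverage, and an
interval based on a probability inequality is conservative. Chen \cite{Chen}
gave an interval of the second kind for the mean of a bounded variable, together
with multistage plans that estimate a general parameter with prescribed
precision and confidence. His paper ends with the question of bringing the
coverage as close as possible to the nominal level. The strongest answer would
be a plan whose error has the same law under every distribution in the model.

Such plans are known in special models. Stein \cite{Stein} found one for a
normal mean, and Huber \cite{Huber} found one for the relative error of a mean
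on $[0,1]$. For a bounded mean, Orabona \cite{Orabona} obtains exact coverage
with intervals of random width. Li and Liu \cite{LiLiu} use sequential sampling
to reproduce one finite-state experiment exactly from another. The work closest
to ours concerns a single coin of unknown bias $p$. Keane and O'Brien \cite{KO}
determined the functions $f$ for which a coin of bias $f(p)$ can be simulated,
and \cite{NP,HNP} relate the tail of the number of tosses to the smoothness of
$f$. In nonparametric problems the obstacle is bias. With a fixed sample size,
informative unbiased estimators fail to exist in most problems whose rate is
slower than $n^{-1/2}$ \cite{LB}. A random sample size can remove the bias
\cite{Rychlik,McLeish,RG}, but the resulting estimators are in general
unbounded, and their error laws depend on the unknown distribution.

Here we treat an arbitrary bounded parameter of an arbitrary i.i.d.\ model.
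Theorem \ref{exist} shows that an exactly normal error is attainable precisely
when guaranteed precision is. Theorem \ref{cost}, our main result, determines
the price for rates polynomially slower than $n^{-1/2}$: the best tail of the
sample size is, up to constants, the minimax risk divided by the standard
deviation of the error. This covers density estimation at a point and means of
variables with infinite variance. Section 4 gives plans with exact coverage. It
also shows that, among affine parameters of convex dominated models, only means
of bounded variables admit an exact error law with bounded expected sample size.
Our plans are randomized. We count observations only, and make no claim of
computational efficiency.

\section{Exact Error Laws}

Let $\cP$ be any set of probability measures on a measurable space, and let
$X_1,X_2,\ldots$ be i.i.d.\ with unknown law $P\in\cP$. Let $\theta=\theta(P)$
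be a bounded parameter. After an affine change we may assume that
$0\le\theta\le1$. The observations need not be bounded, or even real. Statements
about $\Pr$ and $\E$ are meant to hold for every $P\in\cP$. We write $\phi$ and
$\Phi$ for the standard normal density and distribution function.

A \emph{plan} has a sample size $N$ and a real output. It may use an auxiliary
random element $\omega$, which has a fixed law and is independent of the
observations. The event $\{N=n\}$, and the output on that event, are measurable
functions of $\omega,X_1,\ldots,X_n$. We require $\Pr\{N<\infty\}=1$. When one
plan calls another, the call uses fresh observations and fresh randomness, so it
is independent of everything before it.

A bounded function $f$ on $\cP$ is \emph{estimable} if, for all $\vep,\delta>0$,
some plan has an output $\wh f$ with $\Pr\{|\wh f-f|<\vep\}\ge1-\delta$. A plan
with output $\wh\theta$ is \emph{pivotal} if the law of $\wh\theta-\theta$ does
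not depend on $P$.

\begin{theorem}\label{exist}
For a parameter $\theta:\cP\to[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\theta$ is estimable.
\item[(ii)] Some plan has a bounded output $Z$ with $\E Z=\theta$.
\item[(iii)] For every continuous, strictly positive probability density $q$ on
$\R$, there is a plan for which $\wh\theta-\theta$ has density $q$.
\item[(iv)] Some plan is pivotal.
\end{enumerate}
\end{theorem}

Condition (i) is what the plans of \cite[Theorem 5]{Chen} deliver when they
terminate. Condition (ii) says that every such parameter is the mean of a
bounded random variable that can be sampled. The proof rests on three lemmas.

\begin{lemma}\label{closure}
The mean of a bounded output of a plan is estimable. If $f_1,\ldots,f_m$ are
estimable and $H:\R^m\to\R$ is continuous, then $H(f_1,\ldots,f_m)$ is
estimable.
\end{lemma}

\begin{pf}
For the first claim, average independent calls and apply Hoeffding's inequality
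\cite{Hoeffding}. For the second, use a union bound and the uniform continuity
of $H$ on bounded sets.
\end{pf}

In particular, a ratio of estimable functions is estimable if the denominator is
bounded below by a positive constant. The next lemma combines the successive
correction of residuals in \cite{KO} with the random choice of a level in
\cite{Rychlik,McLeish,RG}.

\begin{lemma}\label{coin}
Let $f$ be estimable, with values in $[c,1-c]$ for some $c>0$. Then some plan
has an output in $\{0,1\}$ with mean $f$.
\end{lemma}

\begin{pf}
We construct plans with outputs $D_0\in[c,1-c]$ and $|D_k|\le c4^{-k}$ for
$k\ge1$, such that the residuals $f_k=f-\sum_{j<k}\E D_j$ satisfy
$|f_k|\le c4^{-k}$ for $k\ge1$. Suppose $D_0,\ldots,D_{k-1}$ are given. By Lemma
\ref{closure}, $f_k$ is estimable. Let $D_k$ be an estimate of $f_k$, clipped to
the interval required of $D_k$. This interval contains $f_k$, so sufficiently
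high precision and confidence give $\E|D_k-f_k|\le c4^{-k-1}$. This completes
the induction.

Now draw $J\ge1$ with $\Pr\{J=k\}=2^{-k}$ and compute $Z=D_0+2^JD_J$. Then
$0\le Z\le1$ and $\E Z=\sum_{k\ge0}\E D_k=f$. Output $1$ with probability $Z$.
\end{pf}

\begin{lemma}\label{density}
Let $p_P$, $P\in\cP$, be positive probability densities on $\R$. Suppose that
$P\mapsto p_P(y)$ is estimable for each $y$, and that on each bounded interval
the functions $\ln p_P$ are uniformly bounded and uniformly equicontinuous. Then
some plan has an output with density $p_P$.
\end{lemma}

\begin{pf}
Choose nested countable partitions $\mathcal I_1,\mathcal I_2,\ldots$ of $\R$
into bounded intervals $[x,x')$, such that every $\ln p_P$ oscillates by at most
$4^{-k}$ on each cell of $\mathcal I_k$. Let $y_k$ be the left endpoint of the
cell of $\mathcal I_k$ containing $y$, and put
\[
q_0(y)=0,\qquad q_k(y)=\exp(-3\cdot4^{-k})\,p_P(y_k).
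\]
For $k\ge1$ we have
$\ln(q_{k+1}/q_k)\ge 3\cdot4^{-k}-3\cdot4^{-k-1}-4^{-k}>4^{-k}$. Also
$q_k\to p_P$. Hence $p_P=\sum_{k\ge1}(q_k-q_{k-1})$ is a mixture of the uniform
densities on the cells of all the partitions. Enumerate the weights of this
mixture as $w_1,w_2,\ldots$. Each $w_i$ is estimable and satisfies
$\inf_Pw_i>0$, and $\sum_iw_i=1$.

The function $w_i/(1-\sum_{j<i}w_j)$ is estimable and lies between $\inf_Pw_i$
and $1-\inf_Pw_{i+1}$. By Lemma \ref{coin} we can toss a coin with this
probability of heads. Do so for $i=1,2,\ldots$ until the first head. The first
head occurs at $i$ with probability $w_i$, so the procedure stops almost surely.
Output a uniform point of the corresponding cell.
\end{pf}

We can now prove Theorem \ref{exist}. Assume (i). Lemma \ref{coin} applied to
$(1+\theta)/3$ gives (ii), and Lemma \ref{density} applied to
$p_P(y)=q(y-\theta)$ gives (iii). Lemma \ref{closure} shows that (ii) implies
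(i), and (iii) clearly implies (iv). Finally, assume (iv). Let $\psi$ be the
characteristic function of the error, so that
\begin{equation}\label{cf}
\E e^{iu\wh\theta}=\psi(u)\,e^{iu\theta}.
\end{equation}
Choose $u\in(0,1]$ with $\psi(u)\ne0$. By (\ref{cf}) and Lemma \ref{closure},
$\sin u\theta$ is estimable, and hence so is $\theta$. \hfill$\Box$

\bigskip

The boundedness of $\theta$ cannot simply be dropped. Let $\theta$ be an
arbitrary integer, and let $X$ equal $\theta$ with probability $3/4$ and $0$
otherwise. A fixed sample identifies $\theta$ with any prescribed confidence. But
every plan has, for some $n$ and $b$, a positive probability of stopping after
$n$ zeros with an output in $[-b,b]$. The probability of this event is bounded
below uniformly in $\theta$, so no plan is pivotal.

\section{Optimal Tail of the Sample Size}

Define the minimax risk
\[
R(n)=\inf_{T}\,\sup_{P\in\cP}\E|T-\theta|,
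\]
where $T$ ranges over estimators, possibly randomized, based on $n$
observations. A \emph{rate} is a nonincreasing function $r:[1,\infty)\to(0,1]$
such that $r(1)=1$, $r(x)\to0$ as $x\to\infty$, and
\begin{equation}\label{rate}
x^{\beta}r(x)\ \text{ is nondecreasing for some }\beta\in(0,1/2).
\end{equation}
Examples are $x^{-\alpha}$ with $0<\alpha<1/2$, and $(1+\frac14\ln x)^{-1}$.
Every rate is continuous. We write $r^{-1}(s)$ for the least $x$ with $r(x)=s$.
In this section $C$ denotes positive constants that depend only on $\beta$.

\begin{theorem}\label{cost}
Let $\theta:\cP\to[0,1]$, and let $r$ be a rate.
\begin{enumerate}
\item[(a)] Suppose $R(n)\le Ar(n)$ for all $n$, where $A\ge1$. Then for every
$s\in(0,1]$ there is a plan such that, for all $P\in\cP$ and $n\ge1$,
\[
\wh\theta-\theta\sim\cN(0,s^2)\qquad\text{and}\qquad
\Pr\{N>n\}\le CA\,\frac{r(n)}{s}.
\]
\item[(b)] Every pivotal plan with $\Pr\{|\wh\theta-\theta|<\vep\}\ge3/4$
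satisfies
\[
\limsup_{n\to\infty}\frac{\sup_P\Pr\{N>n\}}{r(n)}\ \ge\
\frac1{C\vep}\,\limsup_{n\to\infty}\frac{R(n)}{r(n)}.
\]
\item[(c)] The following are equivalent:
\begin{itemize}
\item $R(n)=O(r(n))$;
\item some plan with $\sup_P\Pr\{N>n\}=O(r(n))$ has a bounded output with mean
$\theta$;
\item some plan with $\sup_P\Pr\{N>n\}=O(r(n))$ has error law $\cN(0,1)$.
\end{itemize}
\end{enumerate}
\end{theorem}

For $r(n)=n^{-\alpha}$, part (a) says that $N\le ts^{-1/\alpha}$ except with
probability $CAt^{-\alpha}$. Thus the exactly normal plan typically uses the
same order of observations as a fixed-sample estimator with risk bound $s$. Part
(b), with $\vep=2s$, shows that the dependence on both $n$ and $s$ is optimal
when $R(n)\asymp r(n)$.

We prepare the proof with four lemmas. The first uses the familiar Poisson form
of rejection sampling (see \cite{BPR}, and \cite{Tilt} for recent work on exact
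Gaussian tilting). We claim no novelty for it.

\begin{lemma}\label{gauss}
Suppose a plan has output $Z$ with $|Z|\le b$, and let $s>0$. Then a variable
with law $\cN(\E Z,s^2)$ can be produced with an expected number of calls at
most $C(1+b^2/s^2)$.
\end{lemma}

\begin{pf}
One call yields a coin with probability of heads $p=(\E Z+b)/(2b)$. Draw $y$
from the density proportional to $\phi(y)e^{\max(y,0)}$, and toss the coin a
Poisson number of times with mean $|y|$. Accept $y\ge0$ if all tosses are heads,
and accept $y<0$ if all are tails. These events have probabilities $e^{-y(1-p)}$
and $e^{yp}$. So an accepted value has density proportional to $\phi(y)e^{yp}$,
that is, law $\cN(p,1)$.

Each round succeeds with probability at least $1/(\frac12+\sqrt e)$ and uses a
bounded expected number of tosses. Average $\lceil4b^2/s^2\rceil$ accepted
values and apply the map $y\mapsto2by-b$. Then add independent normal noise to
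bring the variance up to $s^2$.
\end{pf}

The next lemma is a quantitative form of Lemma \ref{coin}. Each level must
correct the bias of all earlier levels. Condition (\ref{rate}) makes these
corrections cheaper than the new estimate itself.

\begin{lemma}\label{levels}
Suppose $R(n)\le Ar(n)$ for all $n$, where $A\ge1$. There is $\rho\ge2$,
depending only on $\beta$, with the following property. Put
\[
a_k=\rho^{-k},\qquad \nu_k=r^{-1}\!\left(\frac{a_{k+1}}{4A}\right),\qquad k\ge0.
\]
Then there are statistics $D_k$, based on at most $3\nu_k$ observations, such
that
\[
|D_k|\le2a_k\qquad\text{and}\qquad|\theta_k|\le a_k,\quad\text{where }
\theta_k=\theta-\sum_{j<k}\E D_j .
\]
\end{lemma}

\begin{pf}
Put $\gamma=1+1/(2\beta)$, so that $2<\gamma<1/\beta$. Take $\rho\ge2$ so large
that
\begin{equation}\label{rho}
\rho^{\gamma-2}\ge2,\qquad
8\exp(-\rho^{\gamma-2}/16)\le\frac1{2\rho},\qquad
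\sum_{i\ge1}\rho^{(\gamma-1/\beta)i}\le\frac16 .
\end{equation}
Since $r(\nu_j)=\rho^{k-j}r(\nu_k)$, condition (\ref{rate}) gives
\begin{equation}\label{growth}
\nu_j\le\rho^{-(k-j)/\beta}\,\nu_k\qquad(j\le k).
\end{equation}

We have $|\theta_0|\le a_0$. Suppose $D_0,\ldots,D_{k-1}$ are given and
$|\theta_k|\le a_k$. Let $T$ be an estimator based on $\lceil\nu_k\rceil$
observations with $\E|T-\theta|\le2Ar(\nu_k)=a_{k+1}/2$. For $j<k$, let
$\overline D_j$ be the average of $\lceil\rho^{\gamma(k-j)}\rceil$ copies of
$D_j$, all copies being independent. Let $\pi$ be the projection of $\R$ onto
$[-2a_k,2a_k]$, and define
\[
D_k=\pi\Big(T-\sum_{j<k}\overline D_j\Big).
\]
By (\ref{rho}) and (\ref{growth}), the number of observations used is at most
\[
2\nu_k+\sum_{j<k}2\rho^{\gamma(k-j)}\cdot3\nu_j\le3\nu_k .
\]

Put $W=\sum_{j<k}(\overline D_j-\E D_j)$. The argument of $\pi$ is
$\theta_k-W+(T-\theta)$. The map $\pi$ is $1$-Lipschitz, and it moves
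$\theta_k-W$ by at most $(|W|-a_k)_+$. Since $\E W=0$, we obtain
\[
|\theta_{k+1}|=|\E D_k-\theta_k|\le\E|T-\theta|+\E(|W|-a_k)_+ .
\]
Moreover,
\[
\sum_{j<k}4a_j^2\rho^{-\gamma(k-j)}\le v:=8\rho^{2-\gamma}a_k^2 ,
\]
so Hoeffding's inequality gives $\Pr\{|W|>t\}\le2e^{-t^2/(2v)}$. Integrating
over $t>a_k$ and using (\ref{rho}),
\[
\E(|W|-a_k)_+\le\frac{2v}{a_k}\,e^{-a_k^2/(2v)}
\le8a_k\exp(-\rho^{\gamma-2}/16)\le\frac{a_{k+1}}2 .
\]
Hence $|\theta_{k+1}|\le a_{k+1}$.
\end{pf}

\begin{lemma}\label{coarse}
In the setting of Lemma \ref{levels}, let $K\ge0$ and $s\ge a_K$. Then some plan
has an output with law $\cN(\theta-\theta_K,s^2)$ and satisfies
$\E N\le C\nu_K$.
\end{lemma}

\begin{pf}
For each $k<K$, use Lemma \ref{gauss} to produce a variable with law
$\cN(\E D_k,2^{k-K}s^2)$. Add these independent variables, and add normal noise
to bring the variance up to $s^2$. The expected number of calls of $D_k$ is at
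most $C(2\rho^2)^{K-k}\le C\rho^{\gamma(K-k)}$, and each call uses at most
$3\nu_k$ observations. Summing over $k$ with (\ref{rho}) and (\ref{growth})
gives the bound.
\end{pf}

For the lower bound we must turn a sequential plan into a fixed-sample
estimator. Averaging independent runs is too wasteful, because a few long runs
consume the whole sample. We instead recombine blocks of observations in a
multi-sample $U$-statistic.

\begin{lemma}\label{blocks}
Let a plan have output $V\in[0,1]$. Suppose $\sup_P\Pr\{N>n\}\le Br(n)$ for all
$n\ge n_0$, where $B>0$ and $n_0\ge1$ is an integer. Then for all sufficiently
large $n$ there is a statistic $\wh V$ of $n$ observations with
\[
\sup_P\E|\wh V-\E V|\le CBr(n).
\]
\end{lemma}

\begin{pf}
Put $n_j=2^jn_0$ and fix $J\ge1$. Let the block $Y_0$ consist of the first $n_0$
observations. For $1\le j\le J$, let $Y_j$ consist of those with indices in
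$(n_{j-1},n_j]$. Let $g(Y_0,\ldots,Y_J)$ be the average of
$V\mathbf 1\{N\le n_J\}$ over $\omega$. The function $g$ does not depend on $P$,
and $|\E g-\E V|\le Br(n_J)$.

Put $\kappa=\beta+1/2$, so that $2\beta<\kappa<1$. Draw
$L_j=\lceil2^{\kappa(J-j)}\rceil$ copies of $Y_j$ for each $j$, all independent.
This takes at most $\sum_jL_jn_j\le C_1n_J$ observations, where $C_1\ge1$
depends only on $\beta$. Let $\wh E_j$ average the $j$-th argument of a function
over these $L_j$ copies, and let $E_j$ integrate that argument against the law
of $Y_j$. Define $\wh V=\wh E_0\cdots\wh E_J\,g$. By telescoping,
\[
\wh V-\E g=\sum_{j=0}^J(\wh E_j-E_j)g_j,\qquad
g_j=E_0\cdots E_{j-1}\wh E_{j+1}\cdots\wh E_J\,g .
\]
Here $g_j$ is a function of the $j$-th block. It is determined by the copies of
later blocks, and so is independent of the copies of $Y_j$.

Let $j\ge1$. The event $\{N\le n_{j-1}\}$ is determined by
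$\omega,Y_0,\ldots,Y_{j-1}$, and so is the value of $V\mathbf 1\{N\le n_J\}$ on
this event. Off the event, that value lies in $[0,1]$. Therefore the values of
$g_j$ lie in an interval of length $\Pr\{N>n_{j-1}\}\le Br(n_{j-1})$. The values
of $g_0$ lie in $[0,1]$. Bound each term by its conditional standard deviation,
and use $r(n_{j-1})\le2^{\beta(J-j+1)}r(n_J)$. This gives
\[
\E|\wh V-\E g|\le2^{-\kappa J/2}
+Br(n_J)\sum_{j=1}^J2^{\beta(J-j+1)-\kappa(J-j)/2}
\le2^{-\kappa J/2}+CBr(n_J).
\]
Given a large $n$, take the largest $J$ with $C_1n_J\le n$. Then
$r(n_J)\le Cr(n)$ by (\ref{rate}). Also
$2^{-\kappa J/2}=O(n^{-\kappa/2})=o(r(n))$, since $r(n)\ge n^{-\beta}$.
\end{pf}

We now prove Theorem \ref{cost}, beginning with (a). Use the notation of Lemma
\ref{levels}. For $K\ge0$, draw an index $k\ge K$ with probability
$p_k=(1-1/\rho)\rho^{K-k}$, and output $Z_K=D_k/p_k$. Then $|Z_K|\le4a_K$ and
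$\E Z_K=\sum_{k\ge K}\E D_k=\theta_K$. Let $M$ be the sample size of this plan.
Since $\rho^{-k}=4A\rho\,r(\nu_k)$,
\[
\E\min(M/n,1)\le\frac{CA}{a_K}\sum_{k\ge0}r(\nu_k)\min(\nu_k/n,1).
\]
The terms with $\nu_k>n$ form a geometric series whose first term is at most
$r(n)$. A term with $\nu_k\le n$ is at most $r(n)(\nu_k/n)^{1-\beta}$ by
(\ref{rate}), and by (\ref{growth}) these terms have sum at most $Cr(n)$. Hence
\begin{equation}\label{fine}
\E\min(M/n,1)\le CA\,r(n)/a_K .
\end{equation}
The same estimate for the single term $k=K$ gives
\begin{equation}\label{single}
\min(\nu_K/n,1)\le r(n)/r(\nu_K)\le CA\,r(n)/a_K .
\end{equation}

Take the least $K$ with $a_K\le s/2$, so that $a_K>s/(2\rho)$. Lemma
\ref{coarse} produces a variable with law $\cN(\theta-\theta_K,s^2/2)$ from at
most $C\nu_K$ observations on average. Lemma \ref{gauss} produces an independent
variable with law $\cN(\theta_K,s^2/2)$ from at most $C$ calls of $Z_K$ on
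average. Their sum $\wh\theta$ has law $\cN(\theta,s^2)$. The function
$x\mapsto\min(x/n,1)$ is subadditive, so Wald's identity, (\ref{fine}) and
(\ref{single}) give
\[
\Pr\{N>n\}\le\E\min(N/n,1)\le C\min(\nu_K/n,1)+C\,\E\min(M/n,1)
\le CA\,\frac{r(n)}s .
\]

For (b), we may assume that the left side is finite. Let $B$ be any larger
number. For $0<u\le1/\vep$, the characteristic function of the error satisfies
$|\psi(u)|\ge\frac34\cos1-\frac14>\frac17$. Apply Lemma \ref{blocks} to
$(1+\cos u\wh\theta)/2$ and $(1+\sin u\wh\theta)/2$. By (\ref{cf}), for large
$n$ we obtain a complex statistic $w_u$ of $n$ observations with
\[
\sup_P\E|w_u-e^{iu\theta}|\le CBr(n).
\]

First take $u=\min(1,1/\vep)$. The map $\theta\mapsto e^{iu\theta}$ on $[0,1]$
has a Lipschitz inverse, so $R(n)\to0$. Some fixed number of observations
therefore estimates $\theta$ within $\vep$ with probability at least $3/4$. The
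median over disjoint groups of that size gives a statistic
$\widetilde\theta\in[0,1]$ of $n$ observations with
$\Pr\{|\widetilde\theta-\theta|>\vep\}\le2e^{-cn}$, where $c>0$ does not depend
on $n$ or $P$.

Next take $u=1/\vep$. Let $T$ minimize $|w_u-e^{iut}|$ over $t\in[0,1]$ with
$|t-\widetilde\theta|\le\vep$. If $|\widetilde\theta-\theta|\le\vep$, then
$t=\theta$ is admissible and $u|T-\theta|\le2$, so
\[
|T-\theta|\le2\vep\,|e^{iuT}-e^{iu\theta}|\le4\vep\,|w_u-e^{iu\theta}| .
\]
Thus $R(n)\le C\vep Br(n)+2e^{-cn}$ for large $n$, which proves (b).

For (c), the first condition implies the second by (\ref{fine}) with $K=0$, and
the third by (a). The second implies the first by Lemma \ref{blocks}, after
rescaling the output. The third implies the first by (b) with $\vep=2$.
\hfill$\Box$

\bigskip

Two classical problems illustrate the theorem. For the value at a point of a
density on $\R$ in a H\"older class of smoothness $\lambda$, the minimax risk
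has order $n^{-\alpha}$ with $\alpha=\lambda/(2\lambda+1)$ \cite{Tsybakov}. For
the mean over the class $\E|X|^p\le1$ with $1<p<2$, it has this order with
$\alpha=1-1/p$. In both problems the error can be made exactly $\cN(0,s^2)$ with
a sample size of order $s^{-1/\alpha}$ in probability. The optimal tail is
$n^{-\alpha}/s$ in the sense of (a) and (b).

The equivalence (c) fails for $r(n)=n^{-1/2}$. Let $X=(I,Y)$, where
$\Pr\{I=k\}=3\cdot4^{-k}$ for $k\ge1$, and $Y$ is Bernoulli with unknown mean
$p_k$ given $I=k$. Let $\theta=\sum_k2^{-k}p_k$. Draw $k$ with probability
$2^{-k}$, sample until $I=k$, and output $Y$. This output is bounded and
unbiased, and $\Pr\{N>n\}=O(n^{-1/2})$. Now let $n=4^m$, and compare
$p_k\equiv1/2$ with the sequence in which $p_k$ is increased by
$2^{k-m}/(8\sqrt m)$ for $k\le m$. The chi-square divergence is $3/(16n)$ per
observation, while $\theta$ changes by $\sqrt{m/n}/8$. The two-point bound
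\cite[Chapter 2]{Tsybakov} shows that $\sqrt n\,R(n)$ is unbounded.

\section{Applications to Estimation with Prescribed Precision}

We return to the question of attaining the nominal coverage. When
$R(n)\asymp r(n)$ for a rate $r$, Theorem \ref{cost}(b) forces
$\sup_P\E N=\infty$ for every pivotal plan. Exact coverage at one prescribed
width is a weaker demand, and part (b) below shows that it avoids this cost.

\begin{theorem}\label{coverage}
Let $\theta:\cP\to[0,1]$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\theta$ is estimable and $w:[0,1]\to(0,\infty)$ is continuous,
then some plan satisfies $\Pr\{|\wh\theta-\theta|<w(\theta)\}=1-\delta$ for
every $P\in\cP$.
\item[(b)] Suppose $R(n)\le Ar(n)$ for all $n$, where $r$ is a rate and $A\ge1$.
Then for each $\vep\in(0,1]$ some plan satisfies, for every $P\in\cP$,
\[
\Pr\{|\wh\theta-\theta|<\vep\}=1-\delta,\qquad
\E N\le C\,r^{-1}\!\left(\frac{\vep}{CA}\right),
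\]
where $C\ge1$ depends only on $\beta$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{pf}
For (a), apply Lemma \ref{density} to the normal density with mean $\theta$ and
standard deviation $w(\theta)/z$, where $z=\Phi^{-1}(1-\delta/2)$.

For (b) we use an error density that is flat at both ends of the interval, so
that a small bias does not change the coverage. Choose an even, positive,
infinitely differentiable probability density $f$ with three properties: it
equals $\phi$ outside a bounded set, it is constant on $[1-b,1+b]$ for some
$b\in(0,1)$, and $\int_{-1}^1f=1-\delta$. The choice depends only on $\delta$.
Then
\begin{equation}\label{flat}
\int_{x-1}^{x+1}f(y)\,dy=1-\delta\qquad\text{for }|x|\le b .
\end{equation}
In Lemma \ref{levels}, take the least $K$ with $a_K\le b\vep$, and put
$\theta^*=\theta-\theta_K$. Then $|\theta^*-\theta|\le b\vep$. By (\ref{flat}),
it suffices to produce $\wh\theta$ such that $(\wh\theta-\theta^*)/\vep$ has
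density $f$.

Lemma \ref{coarse} supplies draws from $\cN(\theta^*,\vep^2)$, each at expected
cost at most $C\nu_K$. Put $M=2\sup(f/\phi)$ and $h=f/(M\phi)$. Take one draw
$Y$, accept it with probability $h((Y-\theta^*)/\vep)$, and repeat until a draw
is accepted. The accepted draw has the required law, and the expected number of
rounds is $M$.

It remains to carry out the acceptance step without knowing $\theta^*$. Given
$Y$, a fresh draw falls below $Y$ with probability $p=\Phi((Y-\theta^*)/\vep)$.
So we have a coin of bias $p$ and need one of bias $H(p)$, where
$H=h\circ\Phi^{-1}$. The function $H$ is constant near $0$ and $1$, infinitely
differentiable on $[0,1]$, and has values in $(0,1/2]$.

We use the following theorem of Holtz, Nazarov and Peres \cite{HNP}. If
$H:[0,1]\to(0,1)$ belongs to $C^\lambda[0,1]$ for a noninteger $\lambda>0$, then
a coin of bias $H(p)$ can be simulated from a coin of bias $p$ and a fair coin,
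and the probability of needing more than $n$ tosses is $O(n^{-\lambda/2})$,
uniformly in $p$. With $\lambda=5/2$, the expected number of tosses is bounded
by a constant depending only on $\delta$. Wald's identity gives
$\E N\le C\nu_K$. Finally, $a_{K+1}>b\vep/\rho^2$, so
$\nu_K\le r^{-1}(b\vep/(4A\rho^2))$.
\end{pf}

Part (a) covers the absolute and mixed criteria of \cite{Chen}. It covers the
relative criterion when the parameter is bounded away from zero. Part (b) gives
$\E N=O(\vep^{-1/\alpha})$ when $R(n)=O(n^{-\alpha})$ with $\alpha<1/2$. It
gives a bounded expected sample size whenever $R(n)\to0$, because
\[
r(x)=\max\Big\{x^{-1/4},\ \sup_{n\ge1}R(n)\min\{1,(n/x)^{1/4}\}\Big\}
\]
is then a rate with $R(n)\le r(n)$.

For regular problems, where $R(n)\asymp n^{-1/2}$, the bounds above lose an
arbitrarily small power of the precision. The next theorem avoids this loss when
a uniform limit law is available. The limit need not be normal. The sample size
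is controlled only with high probability.

\begin{theorem}\label{limit}
Let $\theta:\cP\to[0,1]$. For $s\in(0,1]$, let a plan have output $T_s$ and
sample size $N_s$, with $\sup_P\E N_s\le Bs^{-\lambda}$ for some constants
$B,\lambda>0$. Suppose that, as $s\to0$, the law of $(T_s-\theta)/s$ converges
to a fixed law $F$ in the bounded Lipschitz metric, uniformly over $\cP$. Let
$\eta\in(0,1)$. Then for all sufficiently small $s$ there is a pivotal plan that
begins by computing $T_s$ and satisfies
\[
\Pr\big\{|\wh\theta-T_s|\le\eta s\ \text{ and }\
N\le N_s+\eta s^{-\lambda}\big\}\ge1-\eta\qquad\text{for every }P\in\cP .
\]
\end{theorem}

\begin{pf}
By the uniform convergence, any precision $\vep\in(0,1]$ can be attained with
confidence $3/4$ at expected cost $O(\vep^{-\lambda})$. Taking medians shows
that $\theta$ is estimable. It also gives, for each $j\ge1$, an estimate $S_j$
with
\[
\Pr\{|S_j-\theta|>2^js\}\le4^{-j}
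\]
at expected cost $O(j2^{-\lambda j}s^{-\lambda})$. When $2^js\ge1$ we take
$S_j=0$ at no cost.

The plan computes $T_s$, and then $S_j$ for all $j\ge j_0$. Put
\[
W=(T_s-\theta)/s,\qquad G=\{|T_s-S_j|\le2^{j+1}s\ \text{ for all }j\ge j_0\}.
\]
Then $\Pr(G^c)\le\Pr\{|W|>2^{j_0}\}+\sum_{j\ge j_0}4^{-j}$. Fix $j_0$ so large
that, for all small $s$, we have $\Pr(G^c)\le\eta/4$ and the total cost of the
$S_j$ exceeds $\eta s^{-\lambda}$ with probability at most $\eta/4$. The second
requirement can be met by Markov's inequality. The triangle inequality gives
\begin{equation}\label{tail}
\Pr\big(G\cap\{|W|>3\cdot2^j\}\big)\le4^{-j}\qquad(j\ge j_0).
\end{equation}

Let $\xi$ be an independent centered normal variable with
$\Pr\{|\xi|>\eta\}\le\eta/4$, and let $k$ be its density. Define
\[
g_P(x)=\E[\mathbf 1_G\,k(x-W)],\qquad g(x)=\sup_Pg_P(x).
\]
These functions have a common Lipschitz constant. By (\ref{tail}),
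$g(x)\le C'/(1+x^2)$ with $C'$ independent of $s$. By the uniform convergence,
$\limsup_{s\to0}g(x)\le\int k(x-y)\,F(dy)$ for each $x$. The reverse Fatou lemma
gives $\limsup_{s\to0}\int g\le1$. Put $M=1+\eta/4$. For small $s$ there is thus
$\zeta>0$ such that $q=g+\zeta\phi$ has integral $M$.

If $G$ occurs, then with probability $1/M$ the plan stops and outputs
$T_s+s\xi$. In all other cases it outputs a fresh draw from the density
\[
p_P(y)=\frac{(q-g_P)\big((y-\theta)/s\big)}{s\,(M-\Pr(G))}.
\]
Lemma \ref{density} provides this draw, as we now check. Both $\Pr(G)$ and
$g_P((y-\theta)/s)=\E[\mathbf 1_G\,k((y-T_s)/s)]$ are means of bounded outputs,
and $q((y-\theta)/s)$ is a continuous function of $\theta$. Since
$M-\Pr(G)\ge\eta/4$, the value $p_P(y)$ is estimable. The densities $p_P$ are
uniformly bounded and uniformly Lipschitz. They are uniformly bounded away from
zero on bounded intervals, because $q-g_P\ge\zeta\phi$.

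The first branch contributes $g_P((y-\theta)/s)/(sM)$ to the density of the
output, and the second contributes $(1-\Pr(G)/M)\,p_P(y)$. Their sum is
$q((y-\theta)/s)/(sM)$, so the plan is pivotal. The event in the theorem can
fail only if $G$ fails, the plan declines to stop on $G$, $|\xi|>\eta$, or the
$S_j$ cost more than $\eta s^{-\lambda}$. Each of these has probability at most
$\eta/4$.
\end{pf}

For example, let $\theta$ be the mean over the class with $\E|X|^p\le1$ and
variance $\sigma^2\ge\sigma_0^2>0$, where $p>2$. Let $v$ be the sample variance
of $\lceil2/s\rceil$ observations, clipped to $[\sigma_0^2,1]$. Let $T_s$ be the
average of $\lceil v/s^2\rceil$ further observations. By Lyapunov's theorem, the
hypotheses hold with $\lambda=2$ and $F=\cN(0,1)$. Let $\eta$ tend to zero
slowly, and put $z=\Phi^{-1}(1-\delta/2)$. A suitable $s=(1-o(1))\vep/z$ then
gives a pivotal plan with $\Pr\{|\wh\theta-\theta|<\vep\}\ge1-\delta$. Adding
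independent normal noise of a suitable variance makes this an equality. As
$\vep\to0$, we have $\vep^2N\to z^2\sigma^2$ in probability. This is the sample
size with which Chow and Robbins \cite{CR} attain the nominal coverage in the
limit.

Our last theorem identifies the special role of bounded random variables.

\begin{theorem}\label{bounded}
Let $\cP$ be convex and dominated by a $\sigma$-finite measure $\nu$, and let
$\theta:\cP\to[0,1]$ be affine. There is a pivotal plan with $\sup_P\E N<\infty$
if and only if $\theta(P)=\int g\,dP$ on $\cP$ for some bounded measurable
function $g$.
\end{theorem}

\begin{pf}
Sufficiency follows from Lemma \ref{gauss} with $Z=g(X_1)$. For necessity, let
$P,Q\in\cP$ have total variation distance $d$. Run the plan under $P$ and under
$Q$ with the same $\omega$, coupling each pair of observations maximally. The
event $\{N\ge i\}$ is independent of the $i$-th pair, so the two outputs differ
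with probability at most $d\,\E_PN$. Apply (\ref{cf}) with $u\in(0,1]$ and
$\psi(u)\ne0$. This gives
\begin{equation}\label{lip}
|\theta(P)-\theta(Q)|\le\frac{4}{u|\psi(u)|}\;d\;\E_PN .
\end{equation}
Since $\cP$ is convex, the measures $t(P-Q)$ with $t\ge0$ and $P,Q\in\cP$ form a
linear subspace of $L^1(\nu)$. Since $\theta$ is affine,
$t(P-Q)\mapsto t(\theta(P)-\theta(Q))$ is a well-defined linear functional on
this subspace. It is bounded by (\ref{lip}). By the Hahn--Banach theorem it is
represented by some $g\in L^\infty(\nu)$. Adding a constant to $g$ gives
$\theta(P)=\int g\,dP$.
\end{pf}

Inequality (\ref{lip}) uses neither convexity nor domination. In the example
after Theorem \ref{limit}, let $P$ satisfy both constraints strictly. For a
small $c>0$, mixing in a mass $t\to0$ at the point $ct^{-1/p}$ keeps the law in
the class and changes the mean by order $t^{1-1/p}$. So every pivotal plan has
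$\E_PN=\infty$. The bound in probability in Theorem \ref{limit} therefore cannot
be replaced by a bound in expectation.

\end{document}
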